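# The price of the Stein hull: hulls, blocks and the monotone oracle for an arbitrary spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a linear inverse problem with Gaussian white noise of known level and known nonincreasing singular values, on which no regularity is imposed. We determine how far the results of Marteau's *The Stein hull* can be improved on the family of monotone filters. First, the risk multiplied by a constant below $1+1/\sqrt2$ is never a hull on this family, whatever constant residual is added. This threshold is exact for every spectrum that allows oracle inequalities with leading constants arbitrarily close to one. Next, for small $\delta$, we find the smallest residual compatible with the leading constant $1+\delta$, both among blockwise rules and among all estimators. The two answers are explicit integrals of one spectral function, up to universal constants in front and in the argument $\delta$. The second is attained by minimizing the penalized Stein criterion, tuned by $\delta$, without blocks. Whenever it is finite, fixed blocks multiply it by a factor of order at least $\delta^{-1/2}\log(1/\delta)$, for any penalty.

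## Contents

1. Introduction
2. Stein's rule with and without blocks
3. The smallest hull
4. Optimal oracle inequalities
5. The price of the blocks
6. Proofs and technical lemmas

## 1. Introduction

Suppose that we observe $Y=Af+\epsilon\xi$, where $A$ is a known injective compact operator between Hilbert spaces, $\xi$ is a Gaussian white noise and $\epsilon>0$ is known. Let $b_1\ge b_2\ge\dots>0$ be the singular values of $A$. The singular value decomposition turns the problem into
$$x_k=\theta_k+\epsilon\sqrt{v_k}\,\xi_k,\qquad v_k=b_k^{-2},\quad k\ge1,\tag{1.1}$$
with $\theta\in\ell^2$ and independent standard Gaussian $\xi_k$. A filter $\lambda=(\lambda_k)$ defines the estimator $\lambda x=(\lambda_kx_k)$, whose risk is
$$R(\theta,\lambda)=\sum_k(1-\lambda_k)^2\theta_k^2+\epsilon^2\sum_k\lambda_k^2v_k .$$

Let $\Lambda_{mon}$ be the set of finitely supported filters with $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$, and put $R_{mon}(\theta)=\inf_{\Lambda_{mon}}R(\theta,\lambda)$. Allowing infinite supports does not change this infimum. We study oracle inequalities of the form
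$$\mathbb E_\theta\|\hat\theta-\theta\|^2\le(1+\delta)R_{mon}(\theta)+r\epsilon^2\qquad\text{for all }\theta\in\ell^2.\tag{1.2}$$
The smallest $r\in[0,\infty]$ for which (1.2) holds is the *residual* of $\hat\theta$ at level $\delta$.

Marteau [12] approaches the monotone oracle in two steps. Following Cavalier and Tsybakov [5, 6], he replaces $\Lambda_{mon}$ by the filters that are constant on prescribed blocks. He then shows that a penalized risk is a hull for these filters, in the sense of Cavalier and Golubev [3]. Minimizing an estimate of this hull gives the penalized blockwise Stein rule. In his Section 5, he asks how small the hull can be and how the penalty should be chosen.

We take $R_{mon}$ as the benchmark and answer three questions. How close to the risk can a hull on $\Lambda_{mon}$ be? What is the best residual over all blocks and penalties? What is the best residual over all estimators? The last two answers involve the operator only through
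$$M(s)=\sup_{k\ge1}v_ke^{-sd_k},\qquad d_k=\frac{V_k}{v_k},\qquad V_k=\sum_{i\le k}v_i .\tag{1.3}$$
For small $\delta$, and up to universal constants in front and in the argument, they are respectively
$$\Phi(\delta)=\frac1\delta\int_1^{1/\delta}M(\delta^3y)\,\frac{dy}y,\qquad \Psi(\delta)=\int_1^{1/\sqrt\delta}M(\delta^2y)\,dy .\tag{1.4}$$
The functions $M,\Phi,\Psi$ are nonincreasing and may be infinite. The number $1/d_k$ is the quantity $\Delta$ of [6, 12] for the block $\{1,\dots,k\}$.

The closest earlier results are the upper bounds of [6, 12], which use fixed blocks. Finite families of filters are treated in [4], and exponential weighting in [7]. Golubev [9] allows an arbitrary spectrum, but competes with a penalized oracle in a totally ordered family. For direct observations in dimension $n$, unbiased risk minimization over monotone filters goes back to Beran and Dümbgen [1]. Ma, Foster and Stine [11] describe it as a Stein rule with data-driven blocks. Both papers obtain remainders of order $\epsilon^2\sqrt n$. Related results for homoscedastic regression are in [13, 14], and Efromovich [8] gives a lower bound for one particular blockwise estimator. These works do not determine the optimal residual in (1.2).

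Section 2 defines the estimators. Section 3 deals with hulls and Section 4 with oracle inequalities. Section 5 gives consequences and examples. The theorems are proved in Section 6. Throughout, $c$ and $C$ are positive universal constants whose values may change.

## 2. Stein's rule with and without blocks

A *blockwise rule* consists of a deterministic partition of the positive integers into finite intervals $I_1,I_2,\dots$ and of measurable real functions $g_j$. Its value is
$$\hat\theta_k=g_j\big((x_i)_{i\in I_j}\big)\,x_k,\qquad k\in I_j .$$
With $\sigma_j^2=\epsilon^2\sum_{k\in I_j}v_k$, the penalized blockwise Stein rule corresponds to
$$g_j=\Big(1-\frac{\sigma_j^2+\mathrm{pen}_j}{\sum_{k\in I_j}x_k^2}\Big)_+ .\tag{2.1}$$
Since $g_j=0$ is allowed, the definition covers the estimators of [6, 12] for all blocks, penalties and bandwidths.

For $0<\delta\le1$, let $\tilde\theta_\delta$ be the rule (2.1) with $I_j=[K_{j-1},K_j-1]$ and
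$$K_0=1,\qquad K_j=\min\{k:V_k>(1+\delta)V_{K_{j-1}}\},\qquad \mathrm{pen}_j=\delta\sigma_j^2 .\tag{2.2}$$

For blocks of length one and this penalty, the criterion $U_p$ of [12] becomes
$$U_\delta(\lambda)=\sum_k\big[(\lambda_k^2-2\lambda_k)x_k^2+2(1+\delta)\epsilon^2v_k\lambda_k\big].$$
Our second estimator is
$$\theta^\star_\delta=\lambda^\star x,\qquad \lambda^\star=\arg\min_{\lambda\in\Lambda_{mon}}U_\delta(\lambda).\tag{2.3}$$
We show in Section 6 that the minimum exists almost surely whenever the upper bound of Theorem 3 is finite. We set $\lambda^\star=0$ if it does not exist. On each maximal interval where $\lambda^\star$ is constant and positive, the first order condition gives (2.1). Thus (2.3) is a penalized, heteroscedastic version of the rule of [1, 11].

## 3. The smallest hull

A deterministic function $\mathcal H$ is a *hull* on a family $\Lambda$ if
$$\mathbb E_\theta\sup_{\lambda\in\Lambda}\big\{\|\lambda x-\theta\|^2-\mathcal H(\theta,\lambda)\big\}\le0\qquad\text{for all }\theta\in\ell^2 .$$
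The hulls of [12] inflate the penalized risk by a factor tending to one. To see whether this is possible on $\Lambda_{mon}$, consider for $\alpha_1,\alpha_2>0$
$$\mathcal H(\theta,\lambda)=(1+\alpha_1)\sum_k(1-\lambda_k)^2\theta_k^2+(1+\alpha_2)\epsilon^2\sum_k\lambda_k^2v_k+r\epsilon^2 .\tag{3.1}$$

**Assumption A**: *$M(s)<\infty$ for every $s>0$.*

Since $v_k\to\infty$, this is equivalent to $\log v_k=o(d_k)$. By Corollary 1 below, it holds exactly when (1.2) can be achieved with a finite residual for every $\delta>0$.

**Theorem 1.**

*(i) If $\alpha_1\alpha_2<1/2$, then for every spectrum and every finite $r$, the function (3.1) is not a hull on $\Lambda_{mon}$. This remains true if $\sum\lambda_k^2v_k$ is replaced by the larger sum $\sum\lambda_kv_k$.*

*(ii) If $\alpha_1\alpha_2>1/2$ and Assumption A holds, then (3.1) is a hull on $\Lambda_{mon}$ for some finite $r$ depending only on $\alpha_1$, $\alpha_2$ and the spectrum.*

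Taking $\alpha_1=\alpha_2$, the critical multiple of the risk is $1+1/\sqrt2$. The last sentence of (i) covers small penalties that are linear in $\lambda$, as in the Stein hull. The obstruction comes from signals whose large coefficients decrease very fast. For such signals, monotonicity no longer prevents a filter from adjusting to each $\xi_k$ separately.

So the hull argument of [12] needs a reduction of the family. The next section measures the cost of reducing it by blocks.

## 4. Optimal oracle inequalities

Let $r_{bl}(\delta)$ be the infimum of the residuals of all blockwise rules, and $r_*(\delta)$ the infimum over all estimators. By scaling, neither depends on $\epsilon$. The two theorems below hold for every nonincreasing sequence of positive singular values.

**Theorem 2.**

*(i) For $0<\delta\le1$ and all $\theta\in\ell^2$,*
$$\mathbb E_\theta\|\tilde\theta_\delta-\theta\|^2\le(1+C\delta)R_{mon}(\theta)+C\,\Phi(c\delta)\,\epsilon^2 .$$

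*(ii) For $0<\delta\le2^{-24}$, every blockwise rule has residual at least $c\,\Phi(2^{10}\delta)$ at level $\delta$.*

**Theorem 3.**

*(i) For $0<\delta\le1$ and all $\theta\in\ell^2$,*
$$\mathbb E_\theta\|\theta^\star_\delta-\theta\|^2\le(1+C\delta)R_{mon}(\theta)+C\,\Psi(c\delta)\,\epsilon^2 .$$

*(ii) For $0<\delta\le2^{-24}$, every estimator has residual at least $c\,\Psi(2^{16}\delta)$ at level $\delta$.*

Applying the upper bounds with $\delta/C$ in place of $\delta$, we get for $\delta\le2^{-24}$
$$c\,\Phi(2^{10}\delta)\le r_{bl}(\delta)\le C\,\Phi(c\delta),\qquad c\,\Psi(2^{16}\delta)\le r_*(\delta)\le C\,\Psi(c\delta).\tag{4.1}$$
For a prescribed leading constant, this settles the choice of the penalty up to constants. No other penalty, partition or shrinkage function improves on (2.2). The same penalty, used without blocks, cannot be improved by any estimator.

## 5. The price of the blocks

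**Corollary 1.** *Assumption A holds if and only if $r_*(\delta)<\infty$ for all $\delta>0$, and if and only if $r_{bl}(\delta)<\infty$ for all $\delta>0$. Moreover, there is a universal $\delta_0>0$ such that, for every spectrum and all $\delta\le\delta_0$,*
$$r_*(\delta)\ge c\,v_1\delta^{-1/2},\qquad r_{bl}(\delta)\ge c\,\delta^{-1/2}\log(1/\delta)\;r_*(\delta).$$

PROOF. The equivalences follow from (4.1) and the monotonicity of $M$. The first bound follows from $M(s)\ge v_1/e$ for $s\le1$. For the second, (4.1) gives $r_*(\delta)\le C\delta^{-1/2}M(c^2\delta^2)$. With $\eta=2^{10}\delta$, restricting the integral in (1.4) to $y\le\eta^{-1/2}$ gives
$$\Phi(\eta)\ge(2\eta)^{-1}\log(1/\eta)\,M(\eta^{5/2}).$$
Finally $\eta^{5/2}\le c^2\delta^2$ for small $\delta$. □

If $b_k\asymp k^{-\beta}$, then $d_k\asymp k$ and $M(s)\asymp s^{-2\beta}$ as $s\to0$. If $b_k\asymp\exp(-k^\gamma)$ with $0<\gamma<1/2$, then $d_k\asymp k^{1-\gamma}$ and $\log M(s)\asymp s^{-\gamma/(1-2\gamma)}$. Hence (4.1) gives the following orders as $\delta\to0$, with constants depending on the spectrum.

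| Singular values | $r_*(\delta)$ | $r_{bl}(\delta)$ |
|---|---|---|
| $k^{-\beta}$, $0<\beta<1/2$ | $\delta^{-3\beta-1/2}$ | $\delta^{-6\beta-1}$ |
| $k^{-1/2}$ | $\delta^{-2}\log(1/\delta)$ | $\delta^{-4}$ |
| $k^{-\beta}$, $\beta>1/2$ | $\delta^{-4\beta}$ | $\delta^{-6\beta-1}$ |
| $e^{-k^\gamma}$, $0<\gamma<1/2$ | $\log r_*\asymp\delta^{-2\gamma/(1-2\gamma)}$ | $\log r_{bl}\asymp\delta^{-3\gamma/(1-2\gamma)}$ |

For $\gamma\ge1/2$, Assumption A fails and both residuals are infinite for small $\delta$.

A lower bound on the singular values need not control the residual. Let $k_0=1$, $k_{i+1}=\lceil\exp(k_i^2)\rceil$, and $v_k=k_i$ for $k_i\le k<k_{i+1}$. Then $b_k\ge k^{-1/2}$ for all $k$. However $d_{k_{i+1}}\le1+k_i$, so $M\equiv\infty$ and $r_*(\delta)=\infty$ for small $\delta$. In contrast, $b_k=\exp(-k^{1/3})$ has a finite residual at every level.

Corollary 1 of [12] is stated on a ball. This restriction does not help as $\epsilon\to0$.

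**Corollary 2.** *Fix $\delta,L>0$ and $r<\infty$. Suppose that, along a sequence $\epsilon\to0$, some estimators satisfy the inequality in (1.2) for all $\|\theta\|\le L$. Then $r\ge r_*(\delta)$.*

PROOF. After rescaling, we have estimators $f_m$ in the model $\epsilon=1$ that satisfy the inequality on balls whose radii tend to infinity. Since $\mathbb E_0\|f_m\|^2\le r$, they are bounded in $L^2(\mathbb P_0;\ell^2)$. By weak compactness and Mazur's lemma, there are convex combinations of $(f_i)_{i\ge m}$ that converge $\mathbb P_0$-almost surely as $m\to\infty$. They also converge $\mathbb P_\theta$-almost surely, because $\sum\theta_k^2/v_k<\infty$ implies $\mathbb P_\theta\ll\mathbb P_0$. By convexity and Fatou's lemma, the limit satisfies (1.2) on $\ell^2$. □

Since $r_*(\delta)\to\infty$, a leading constant tending to one is incompatible with a residual $C\epsilon^2$ over $\Lambda_{mon}$. In particular, the constant $C_3$ in Corollary 1 of [12] cannot stay bounded when $\Gamma_\epsilon\to0$. This does not affect the inequalities of [12] over blockwise constant filters.

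Our upper bounds use estimators tuned by $\delta$, and we do not claim that one estimator attains them at all levels. We have not optimized the constants, and we leave open the case $\alpha_1\alpha_2=1/2$ of Theorem 1.

## 6. Proofs and technical lemmas

From now on $\epsilon=1$ and $V_0=0$.

### 6.1. A maximal inequality

For a sequence $(X_k)$, write $X(N)=\sum_{k\le N}X_k$. Let $\langle n,N\rangle$ be the set of integers $k$ with $\min(n,N)<k\le\max(n,N)$. The next lemma replaces the bounds on ordered processes used in [9, 12].

**Lemma 1.** *Let $m_k\ge v_k$, and let $X_k$ be independent variables with $\log\mathbb Ee^{tX_k}\le t^2v_km_k$ for $|t|\le1/v_k$. For $n\ge0$, $0<u\le1$ and $0<s\le u^2/16$,*
$$\mathbb E\sup_{N\ge0}\Big\{X(N)-X(n)-u\sum_{k\in\langle n,N\rangle}m_k\Big\}\le\frac{33}u\big(sV_n+M(s)\big).$$

PROOF. We may assume that $q=sV_n+eM(s)$ is finite. If $n\ge1$ then $v_n\le q$. Indeed $v_n\le sV_n$ when $sd_n\ge1$, and $v_n\le eM(s)$ otherwise.

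Put $G(N)=X(N)-X(n)-\frac u2\sum_{\langle n,N\rangle}m_k$. Let $N$ move away from $n$ in one direction, through indices with $v_k\le p$. For $t=u/(2p)$, the process $e^{tG(N)}$ is then a supermartingale starting at 1. Its maximal inequality gives, over this range of $N$,
$$\mathbb E\big(\sup G(N)-z\big)_+\le(2p/u)\,e^{-uz/(2p)},\qquad z\ge0.\tag{6.1}$$
So the ranges $\{N\le n\}$ and $\{N>n:v_N\le q\}$ each contribute at most $2q/u$.

Now let $i\ge1$ and $2^{i-1}q<v_N\le2^iq$. By (1.3), $sd_N\ge\log(v_N/M(s))\ge1+(i-1)\log2$. Multiplying by $v_N$ and using $sV_n\le q$, we get
$$s(V_N-V_n)\ge2^{i-1}q\,(i-1)\log2 .$$
The unused half of the drift is therefore at least $z=u2^{i-2}q(i-1)(\log2)/s$. By (6.1) with $p=2^iq$, this range contributes at most $2^{i+1}4^{1-i}q/u$. The sum of all contributions is at most $12q/u$. □

We will use the centered variables
$$W_k=x_k^2-\theta_k^2-v_k,\qquad Z_k=x_k(x_k-\theta_k)-v_k .$$
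For $|z|\le1/4$ and real $y$, a Gaussian integral gives $\log\mathbb Ee^{z(\xi_1^2-1)+y\xi_1}\le2z^2+y^2$. With $m_k=\theta_k^2+v_k$, it follows that
$$\log\mathbb Ee^{tW_k}\le4t^2v_km_k,\qquad\log\mathbb Ee^{t(W_k+Z_k)}\le9t^2v_km_k,\qquad|t|\le\frac1{8v_k}.\tag{6.2}$$
Thus Lemma 1 applies to $W_k/8$ and to $(W_k+Z_k)/8$.

### 6.2. Tools for the lower bounds

In this subsection, $\hat\theta$ satisfies (1.2) with $\delta\le2^{-24}$ and $r<\infty$. We use Gaussian priors, as in Pinsker's theorem (see [15]).

Let $\lambda$ be finitely supported with values in $[0,1)$, and not necessarily monotone. Draw independent $\theta_k\sim\mathcal N(0,v_k\lambda_k/(1-\lambda_k))$, and write $\mathbf E_\lambda$ for the joint expectation. Then $x_k\sim\mathcal N(0,v_k/(1-\lambda_k))$. The posterior mean of $\theta_k$ is $\lambda_kx_k$, and its posterior variance is $\lambda_kv_k$. The Bayes risk of $\hat\theta$ is therefore $\sum v_k\lambda_k+Q(\lambda)$, where
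$$Q(\lambda)=\mathbf E_\lambda\|\hat\theta-\lambda x\|^2 .$$
For $\mu\in\Lambda_{mon}$ we have $\mathbf E_\lambda R(\theta,\mu)=\sum v_k\lambda_k+\sum v_k(\mu_k-\lambda_k)^2/(1-\lambda_k)$. Integrating (1.2) yields
$$Q(\lambda)\le r+\delta\sum_kv_k\lambda_k+2\sum_k\frac{v_k(\mu_k-\lambda_k)^2}{1-\lambda_k}.\tag{6.3}$$
When $\lambda$ is monotone we take $\mu=\lambda$. In particular $Q(0)\le r$.

The next lemma is a variant of the constrained risk inequality of Brown and Low [2].

**Lemma 2.** *Let $0\le\lambda'\le\lambda\le1/4$ be finitely supported, and put $h=\lambda-\lambda'$. If $f$ depends only on $(x_i)_{i\in I}$ and $k\in I$, then*
$$\mathbf E_\lambda(f-\lambda_kx_k)^2+6\exp\Big(2\sum_{i\in I}h_i^2\Big)\,\mathbf E_{\lambda'}(f-\lambda'_kx_k)^2\ge\frac{h_k^2v_k}2 .$$

PROOF. Put $\rho_i=h_i/(1-\lambda_i')$, so that $\rho_i\le\min(1/4,4h_i/3)$. Under $\lambda'$, the variables $y_i=x_i\sqrt{(1-\lambda_i')/v_i}$ are standard Gaussian. The likelihood ratio of $(x_i)_{i\in I}$ is $L=\prod_{i\in I}(1-\rho_i)^{1/2}e^{\rho_iy_i^2/2}$. Since $(1-\rho)(1-2\rho)^{-1/2}\le e^{\rho^2}$ on $[0,1/4]$,
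$$\mathbf E_{\lambda'}x_k^2L^2=\frac{v_k}{(1-\lambda_k')(1-2\rho_k)}\prod_{i\in I}\frac{1-\rho_i}{\sqrt{1-2\rho_i}}\le3v_k\exp\Big(2\sum_{i\in I}h_i^2\Big).$$
Let $g=f-\lambda_k'x_k$, and assume without loss that $\mathbf E_{\lambda'}g^2<\infty$. By the Cauchy–Schwarz inequality,
$$\mathbf E_\lambda(g-h_kx_k)^2\ge h_k^2v_k-2h_k\big(\mathbf E_{\lambda'}g^2\big)^{1/2}\big(\mathbf E_{\lambda'}x_k^2L^2\big)^{1/2}.$$
Young's inequality concludes the proof. □

**Lemma 3.** *We have $M(2^{11}\delta^2)\le Cr$.*

PROOF. Fix $k$. Put $a=8\delta$, $n=\lceil16d_k+a^{-2}\rceil$ and $\sigma^2=V_{k+n}-V_k$. As $\sigma^2\ge nv_k$, we have $V_k\le\sigma^2/16$ and $v_k\le a^2\sigma^2$.

Take $\lambda=a\mathbf 1_{(k,k+n]}$ and $\mu=a\mathbf 1_{[1,k+n]}$. Then (6.3) gives $Q(\lambda)\le r+a^2\sigma^2/4$. Summing Lemma 2 over $(k,k+n]$, with $\lambda'=0$, gives
$$a^2\sigma^2/2\le Q(\lambda)+6e^{2na^2}r .$$
Hence $v_k\le28e^{2na^2}r$. It remains to note that $2na^2\le2^{11}\delta^2d_k+4$. □

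For $0<s\le1$, define
$$k(s)=\max\{k:d_k\le1/s\},\qquad w(s)=v_{k(s)}.$$
The set contains $k=1$. It is finite, because Lemma 3 bounds $v_k$, and hence $V_k$, on it. Both $k(\cdot)$ and $w$ are nonincreasing.

**Lemma 4.** *(i) If $s\le1/2$ and $k\le k(s)+4/s$, then $V_k\le256\,w(s)/s$.*

*(ii) For $0<s_-<s_+\le1$ and $p\in\{0,1\}$,*
$$\int_{s_-}^{s_+}M(s)s^{p-1}ds\le3\int_{s_-}^{s_+}w(s)s^{p-1}ds+3s_-^pM(s_-).$$

PROOF. (i) We have $V_{k(s)}\le w(s)/s$. For $k>k(s)$ we have $v_k<sV_k$, so $V_k\le V_{k-1}/(1-s)\le4^sV_{k-1}$.

(ii) Let $s\in[s_-,s_+]$ and $q=s/s_-$. Fix $k$ and put $m=\lceil sd_k\rceil$. Then $v_ke^{-sd_k}\le e^{1-m}w(s/m)$. If $m>q$, we use instead $(s-s_-)d_k\ge(q-1)^2/q\ge q-2$. Thus
$$M(s)\le\sum_{1\le m\le q}e^{1-m}w(s/m)+e^{2-q}M(s_-).$$
Integrate, change variables in each term, and use $\sum_mme^{1-m}\le3$. □

Part (i) is what replaces a regularity assumption. For any spectrum, $k(s)$ is followed by a window of length of order $1/s$ on which $v_k\ge w(s)$ and $V_k\le Cw(s)/s$.

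### 6.3. Proofs of Theorems 1–3

**Proof of Theorem 1.** Write $z^-=\max(-z,0)$.

(i) Fix $n$. Take $\theta_k=L^{n+1-k}$ for $k\le n$, and $\theta_k=0$ for $k>n$. With $g_k=\sqrt{v_k}\,\xi_k^-/\alpha_1$, define
$$\lambda_k=1-\max_{i\le k}g_i/\theta_i\quad(k\le n),\qquad\lambda_k=0\quad(k>n).$$
For fixed $\xi$, this filter belongs to $\Lambda_{mon}$ when $L$ is large. As $L\to\infty$, we have $\lambda_k\to1$ and $(1-\lambda_k)\theta_k\to g_k$ for $k\le n$. So, for either form of the variance term,
$$\|\lambda x-\theta\|^2-\mathcal H(\theta,\lambda)\longrightarrow\sum_{k\le n}v_k\Big[\xi_k^2+\frac{(\xi_k^-)^2}{\alpha_1}-1-\alpha_2\Big]-r .$$
The filter $\mathbf 1_{[1,n]}$ shows that the supremum over $\Lambda_{mon}$ is always at least $-(1+\alpha_2)V_n-r$. Fatou's lemma therefore applies, and a hull must satisfy
$$r\ge\Big(\frac1{2\alpha_1}-\alpha_2\Big)V_n .$$
The right side tends to infinity with $n$.

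(ii) By symmetry, assume that $\theta_k\ge0$ for all $k$. Then
$$-2\lambda_k(1-\lambda_k)\theta_k\sqrt{v_k}\,\xi_k\le\alpha_1(1-\lambda_k)^2\theta_k^2+\lambda_k^2v_k(\xi_k^-)^2/\alpha_1 .$$
Put $\tau=\alpha_2-1/(2\alpha_1)>0$ and $X_k=v_k\big[\xi_k^2-1+((\xi_k^-)^2-\tfrac12)/\alpha_1\big]$. Since $\lambda_k^2$ is nonincreasing and lies in $[0,1]$, summation by parts gives
$$\|\lambda x-\theta\|^2-\mathcal H(\theta,\lambda)+r\le\sum_k\lambda_k^2(X_k-\tau v_k)\le\sup_{N\ge0}\{X(N)-\tau V_N\}.$$
The variables $X_k/v_k$ are i.i.d. and centered, with finite exponential moments near zero. For a large constant $K=K(\alpha_1,\alpha_2)$, Lemma 1 applies to $X_k/K$ with $m_k=v_k$, $n=0$ and $u=\tau/K$. Under Assumption A, the last supremum thus has a finite expectation, which we take as $r$. □

**Proof of Theorem 2 (i).** For every finitely supported filter,
$$\|\lambda x-\theta\|^2=\|\theta\|^2+U_\delta(\lambda)-2\delta\sum_kv_k\lambda_k+2\sum_k\lambda_kZ_k .\tag{6.4}$$

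We start with a bound on one block $I$, of the type given in [5, 6]. Write $\sigma^2=\sum_Iv_k$, $\bar v=\max_Iv_k$, $S=\sum_I\theta_k^2$ and $z=\delta^2\sigma^2/\bar v$. The best constant filter is $\lambda^0=S/(S+\sigma^2)$, with risk $R_I=\lambda^0\sigma^2$. The factor $g$ in (2.1) minimizes the part of $U_\delta$ carried by $I$ among constants in $[0,1]$. Gaussian integration by parts gives
$$\mathbb E\sum_IgZ_k=\mathbb E\sum_Iv_kx_k\,\partial_kg\le2\bar v\,\mathbb P(g>0).$$
Comparing $g$ with $\lambda^0$ in (6.4), the risk on $I$ is at most $(1+2\delta)R_I+4\bar v\,\mathbb P(g>0)$.

If $S\le\delta\sigma^2/2$, then (6.2) with $t=\delta/(24\bar v)$ gives
$$\mathbb P(g>0)\le\mathbb P\Big(\sum_IW_k>\delta\sigma^2/2\Big)\le e^{-z/96}.$$
Otherwise $R_I\ge\delta\sigma^2/3$, and $\bar v\le\bar v(z+e^{-z})\le3\delta R_I+\bar ve^{-z}$. In both cases the risk on $I$ is at most
$$(1+14\delta)R_I+4\bar ve^{-z/96}.\tag{6.5}$$

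Next, given $\lambda\in\Lambda_{mon}$, replace it on each block by its first value there. The bias does not increase. By (2.2), the sum of the $v_k$ over each level set $\{k:\lambda_k>t\}$ is multiplied by at most $1+\delta$, and so is the variance. Hence $\sum_jR_{I_j}\le(1+\delta)R_{mon}(\theta)$.

It remains to sum the last terms of (6.5). On $I_j$ we have $\bar v\le v_{K_j}$ and $\sigma_j^2+v_{K_j}\ge\delta V_{K_j}/2$, so $z\ge\delta^3d_{K_j}/2-1$. With $s=\delta^3/768$, the sum is at most
$$5\sum_{j\ge1}v_{K_j}\exp(-4sd_{K_j}).\tag{6.6}$$
For $i\ge0$, group the indices $j$ with $2^i\le d_{K_j}<2^{i+1}$, and put $s_i=\max(2^{-i},s)$. In this group $V_{K_j}\le2^{i+1}M(s_i)\exp(2^{i+1}s_i)$. The $V_{K_j}$ grow at least geometrically, with ratio $1+\delta$. The group therefore contributes at most
$$C\delta^{-1}M(s_i)\exp\big(2^{i+1}s_i-2^{i+2}s\big).$$
Summing over $i$ and setting $\eta^3=s/2$, we bound (6.6) by
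$$\frac C\delta\Big[M(s)+\sum_{i:\,2^{-i}\ge s}M(2^{-i})\Big]\le\frac C\delta\int_{\eta^3}^1M(t)\frac{dt}t\le\frac{3C}\delta\int_{\eta^3}^{\eta^2}M(t)\frac{dt}t .$$
Both steps use the monotonicity of $M$. Since $\eta$ is a universal multiple of $\delta$, the last expression is at most $C\Phi(c\delta)$. □

**Proof of Theorem 2 (ii).** Let $\hat\theta$ be a blockwise rule with finite residual $r$. Put $\eta=2^{10}\delta$, so that $\eta^2\le\delta/16$.

*Step 1: the blocks are short.* Let $k$ belong to a block $I$ with factor $g$, and let $B=\sum_{i\in I,\,i>k}x_i^2$. For $\lambda=t\mathbf 1_{[1,k]}$ with $0<t<1$, inequality (6.3) gives
$$r+\delta V_k\ge\mathbf E_\lambda\big[(g-t)^2x_k^2+g^2B\big]\ge t^2\,\mathbf E_\lambda\frac{x_k^2B}{x_k^2+B}.$$
As $t\uparrow1$, the variance of $x_k$ tends to infinity, while $B$ is independent of $x_k$ and has a fixed law. By monotone convergence,
$$V_{\max I}-V_k\le r+\delta V_k .\tag{6.7}$$

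For $s\le\delta$, put $n_s=\lceil1/s\rceil$ and $J_s=(k(s)+n_s,\,k(s)+2n_s]$. Note that $3n_s\le4/s$. Call $s$ *good* if $r\le\delta w(s)/s$. We claim that, for good $s$, every block $I$ meeting $J_s$ satisfies
$$|I|\le258\,\delta/s,\qquad I\subset\big(k(s)+n_s/2,\ k(s)+3n_s\big].\tag{6.8}$$
Indeed, apply (6.7) and Lemma 4(i) to $k=\max(\min I,k(s))$. They give $\max I-k\le257\delta/s\le n_s/2$. Since $\max I>k(s)+n_s$, we get $k>k(s)+n_s/2$. Hence $k=\min I$, and (6.8) follows.

*Step 2: one scale.* Let $s\le\eta^3$. If $s$ is not good, then $r>\delta w(s)/\eta^3\ge w(s)/\eta$.

If $s$ is good, take $\lambda=\eta\mathbf 1_{[1,\,k(s)+3n_s]}$. By (6.3) and Lemma 4(i), $Q(\lambda)\le r+\eta^2w(s)/(4s)$. For each $k\in J_s$, apply Lemma 2 with $\lambda'=0$, $f=\hat\theta_k$, and $I$ the block containing $k$. By (6.8), $2\sum_Ih_i^2\le\eta^3/s$. Summing over $J_s$ gives
$$\frac{\eta^2w(s)}{2s}\le Q(\lambda)+6e^{\eta^3/s}r .$$

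In both cases $w(s)e^{-\eta^3/s}\le28\eta r$. Given $k$, choose $s=\min(\eta^3,1/d_k)$. Then $v_k\le w(s)$ and $\eta^3/s\le1+\eta^3d_k$. Thus
$$M(\eta^3)\le C\delta r .\tag{6.9}$$

*Step 3: all scales together.* Put $a_i=4^i\eta$, $s_i=\delta a_i^2$ and $w_i=w(s_i)$, for all $i\ge0$ with $s_i\le\eta^2$. Then $a_i^2\le2^{20}\delta\le1/16$. If $s_i$ is not good, then $w_i<ra_i^2$. These $w_i$ therefore sum to at most $C\delta r$.

For the other scales, use the monotone filter
$$\lambda=\max_{i:\,s_i\text{ good}}a_i\mathbf 1_{[1,\,k(s_i)+3n_{s_i}]}.$$
If $i'>i$, then $k(s_{i'})+3n_{s_{i'}}\le k(s_i)+n_{s_i}/4$. So the windows $J_{s_i}$ are disjoint. By (6.8), for good $s_i$, we have $\lambda=a_i$ on each block $I$ meeting $J_{s_i}$, and $\sum_I\lambda_k^2\le258$. Summing Lemma 2 over the good windows, with $\lambda'=0$, gives
$$\sum_{\text{good}}\frac{w_i}{2\delta}\le Q(\lambda)+Cr .$$
On the other hand, (6.3) and Lemma 4(i) give
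$$Q(\lambda)\le r+\sum_{\text{good}}\frac{256\,w_i}{a_i}\le r+\sum_{\text{good}}\frac{w_i}{4\delta}.$$
Altogether $\sum_iw_i\le C\delta r$.

Since $s_0\le\eta^3$ and $s_{i+1}=16s_i$, it follows that $\int_{\eta^3}^{\eta^2}w(s)\,ds/s\le C\delta r$. Combining this with (6.9) and Lemma 4(ii) for $p=0$, we obtain $\Phi(\eta)\le Cr$. □

**Proof of Theorem 3 (i).** Theorem 1 rules out a hull close to the risk. We instead localize each level set of $\lambda^\star$. Describing a monotone fit through maximizers of partial sums is a classical device of isotonic estimation (see [10]).

We may assume that $\Psi(c\delta)<\infty$, for a sufficiently small universal $c$. Then $M(s)<\infty$ for $s>c^2\delta^2$.

*Step 1: level sets.* For $a>0$ and $N\ge0$, put
$$\ell_a(N)=\sum_{k>N}\theta_k^2+aV_N,\qquad F(a)=\min_N\ell_a(N),$$
and let $n_a$ be the smallest minimizer. For $\lambda\in\Lambda_{mon}$ and $0<t<1$, let $N(t)=\#\{k:\lambda_k>t\}$ and $a(t)=(t+\delta)/(1-t)$. Integrating coordinate by coordinate,
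$$R(\theta,\lambda)=\int_0^12(1-t)\,\ell_{t/(1-t)}(N(t))\,dt,\tag{6.10}$$
$$\|\theta\|^2+U_\delta(\lambda)=\int_0^12(1-t)\big[\ell_{a(t)}(N(t))-W(N(t))\big]dt .\tag{6.11}$$

By Lemma 1 and (6.2), $\sup_N\{W(N)-\delta V_N/2\}$ is almost surely finite. So for every $a\ge\delta$, the function $\ell_a-W$ has a smallest minimizer $\hat N_a$, which is nonincreasing in $a$. By (6.11), the filter with level sets $\hat N_{a(t)}$ minimizes $U_\delta$. It equals $\lambda^\star$, since $U_\delta$ is almost surely strictly convex.

Write $n=n_a$, $D(N)=\ell_a(N)-F(a)\ge0$ and $X_k=W_k+Z_k$. The definition of $\hat N_a$ gives $D(\hat N_a)\le W(\hat N_a)-W(n)$. Therefore
$$Z(\hat N_a)\le Z(n)+G_a,\qquad G_a=\sup_N\{X(N)-X(n)-D(N)\}\ge0 .$$
Now use (6.4), (6.11) and $\sum\lambda_k^\star Z_k=\int_0^1Z(\hat N_{a(t)})\,dt$. The indices $n_a\le n_\delta$ are deterministic, so $W(n_a)$ and $Z(n_a)$ are centered. We obtain
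$$\mathbb E\|\theta_\delta^\star-\theta\|^2\le\int_0^12(1-t)F(a(t))\,dt+2\int_0^1\mathbb EG_{a(t)}\,dt .\tag{6.12}$$

*Step 2: the deterministic term.* The function $F$ is concave, nondecreasing and eventually constant, and $F(0+)=0$. Hence
$$F(a)=\int\min(a,z)\,\nu(dz)$$
for a measure $\nu$ on $(0,\infty)$. For almost every $a$, we have $V_{n_a}=F'(a)=\nu((a,\infty))$. By (6.10),
$$R_{mon}(\theta)\ge\int\!\!\int_0^12\min\big(t,(1-t)z\big)\,dt\,\nu(dz)=\int\frac z{1+z}\,\nu(dz)=:\rho .$$
Replacing the first argument of this minimum by $t+\delta$ increases it by at most $\delta$, and only when $t<z/(1+z)$. Also, $a(t)<z$ implies $t<z/(1+z)$. Thus
$$\int_0^12(1-t)F(a(t))\,dt\le(1+2\delta)\rho,\qquad\int_0^1V_{n_{a(t)}}\,dt\le\rho .\tag{6.13}$$

*Step 3: localization.* Let $h(a)=\frac14\sqrt{\delta a(1+a)}$ for $a>0$. Fix $a\ge\delta$, so that $h=h(a)\le a/2$. Put
$$u=\frac h{1+a},\qquad\kappa=2F(a)-F(a-h)-F(a+h)=\int(h-|z-a|)_+\,\nu(dz).$$
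Note that $\delta/6\le u\le\sqrt\delta/4$.

We have $\ell_a(N)\ge F(a\mp h)\pm hV_N$ and $F(a\pm h)\le F(a)\pm hV_n$. Together these give
$$h|V_N-V_n|\le D(N)+\kappa .$$
The definition of $D$ also gives $\sum_{\langle n,N\rangle}\theta_k^2\le a|V_N-V_n|+D(N)$. With $m_k=\theta_k^2+v_k$, we deduce
$$u\sum_{k\in\langle n,N\rangle}m_k\le2D(N)+\kappa .$$
Apply Lemma 1 to $X_k/8$, with $u/16$ in place of $u$ and $s=c_0\delta u$, where $c_0=2^{-15}$. This yields
$$\mathbb EG_a\le\kappa/2+C\delta V_{n_a}+Cu^{-1}M(c_0\delta u).\tag{6.14}$$

*Step 4: integration.* Take $a=a(t)$, so that $dt=(1+\delta)(1+a)^{-2}da$. If $|z-a|<h(a)$, then $2z/3\le a\le2z$. In that case $h(a)\le2h(z)$ and $(1+a)^{-2}\le\frac94(1+z)^{-2}$. Hence
$$\int_0^1\kappa\,dt\le18\int\frac{h(z)^2}{(1+z)^2}\,\nu(dz)\le2\delta\rho .$$
For the last term of (6.14), we have $u^2=\delta(t+\delta)/(16(1+\delta))$. Therefore
$$\int_0^1\frac{M(c_0\delta u)}u\,dt\le\frac{64}\delta\int_{\delta/6}^{\sqrt\delta/4}M(c_0\delta u)\,du\le C\,\Psi\big(\delta\sqrt{c_0/6}\big).$$
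These two bounds and (6.12)–(6.14) prove the claim. □

**Proof of Theorem 3 (ii).** Let $\hat\theta$ have finite residual $r$. We use Assouad's method (see [15]) on a family of staircases. Put $\eta=2^{16}\delta$ and $J=\lfloor\eta^{-1/2}\rfloor$. For $1\le j\le J$, set
$$s_j=j\eta^2,\quad w_j=w(s_j),\quad h_j=j\eta/4,\quad T_j=\lceil(j\eta)^{-2}\rceil,\quad n_j=\sum_{i=j}^JT_i,$$
and let $n_{J+1}=0$. Then
$$s_j\le\tfrac12,\qquad\sum_jh_j\le\tfrac14,\qquad\tfrac1{16}\le T_jh_j^2\le\tfrac18,\qquad n_j\le4/s_j .$$
The intervals $B_j=(k(s_j)+n_{j+1},\,k(s_j)+n_j]$ have length $T_j$. They are disjoint, because $k(s_j)$ is nonincreasing in $j$. On $B_j$ we have $v_k\ge w_j$.

For $\omega\in\{0,1\}^J$, define the monotone filter
$$\lambda_k^\omega=\sum_{j=1}^Jh_j\,\mathbf 1\{k\le k(s_j)+n_{j+1}+\omega_jT_j\}.$$
By (6.3) and Lemma 4(i),
$$Q(\lambda^\omega)\le r+\delta\sum_j\frac{256\,h_jw_j}{s_j}=r+2^{-10}\sum_jw_j .\tag{6.15}$$

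Let $Q_j(\omega)$ be the contribution of $B_j$ to $Q(\lambda^\omega)$. If $\omega$ and $\omega'$ differ only at $j$, their filters differ by $h_j$ on $B_j$ and agree elsewhere. Sum Lemma 2 over $B_j$, taking for $I$ the set of all indices. Since $6e^{1/4}\le8$,
$$8\big(Q_j(\omega)+Q_j(\omega')\big)\ge T_jh_j^2w_j/2\ge w_j/32 .$$
So the average of $Q(\lambda^\omega)$ over $\omega$ is at least $2^{-9}\sum_jw_j$. Comparing with (6.15),
$$\int_1^{1/\sqrt\eta}w(\eta^2y)\,dy\le\sum_{j=1}^Jw_j\le2^{10}r .$$
Lemma 3 gives $M(\eta^2)\le Cr$. Lemma 4(ii), with $p=1$, $s_-=\eta^2$ and $s_+=\eta^{3/2}$, now yields $\Psi(\eta)\le Cr$. □
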